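# The Price of Adaptivity Is the Price of Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreisler, Carmon and Hinder showed that modifying a model's output at inference time removes the cost of not knowing two numbers: the Lipschitz constant and the distance to the optimum. We determine the cost of not knowing arbitrary information about the gradient set and the comparator. For every target guarantee that depends on these two objects, we characterize the best attainable multiple of the target up to universal constants, at every sample size and every failure probability $\delta\le e^{-2}$. It is the factor by which the target must grow before no comparator looks significant against random signs. Telling the learner the gradient set does not reduce this factor. At fixed confidence, it follows that adapting to all symmetric norms on $\mathbb R^d$ costs $\Theta(\sqrt{\ln\ln d})$, all unconditional norms $\Theta(\sqrt{\ln d})$, and all norms $\Theta(\sqrt d)$. The upper bound comes from a general oracle inequality that also covers heavy tails, data-dependent penalties, and non-convex models with convex losses.

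## 1 Introduction

We consider learning problems in which a model $m$ maps weights $x$ and a feature $a$ to an output, which a loss $h$ then scores:

$$F(x)=\mathbb E_{s\sim\mathcal P}\big[h(m(x;a);s)\big],\qquad a=a(s).\tag{1}$$

Optimal methods for (1) are tuned to the size of the solution, the size of the gradients, and the norms that measure them. Carmon and Hinder [2] call the factor lost without this knowledge the *price of adaptivity*. For black-box convex problems, they prove that it grows polynomially with joint uncertainty in the Lipschitz constant $L$ and the distance $D$. Kreisler, Carmon and Hinder [1] trace this barrier to rare samples and remove it by clipping the model's output at inference time.

The optimization guarantees of [1] concern two unknown scalars, a given norm and a convex objective. Yet choosing the norm, through a regularizer or a preconditioner, is also part of tuning. We therefore ask the general question: **when the predictor may react to the test feature, which guarantees can be attained without tuning?**

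### Our contributions

**A formula for the price of adaptivity.** Let $b(x,G)$ be any desired bound on the excess risk relative to a comparator $x$ when the gradients lie in a set $G$. We require only that $b$ grows with $G$ and is smallest at the reference point $x=0$. Let $\mathsf{PoA}(b)$ be the smallest multiple of $b$ that a single method attains for all $x$ and $G$, with $N$ samples and confidence $1-\delta$. Theorem 2 shows that, up to universal constants, $\mathsf{PoA}(b)$ equals

$$\Lambda(b):=\sup_G\ \sup_{g_1,\dots,g_N\in G}\ \Bigg\|\sup_x\frac{\big|\frac1N\sum_i\epsilon_i\langle g_i,x\rangle\big|}{b(x,G)}\Bigg\|_{L_t},\qquad t=\ln\frac1\delta,\tag{2}$$

where the $\epsilon_i$ are independent uniform signs. This is the correction needed to test all comparators against pure noise simultaneously. The supremum over $G$ is outside the moment, so uncertainty about the gradients is free, however large the family of possible gradient sets.

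**The price of an unknown geometry.** Evaluating (2) gives the following prices, which are tight for fixed $\delta$ (Corollary 2). In every row, the size of the comparator and the whole gradient set are also unknown, and no range is given for either.

| The norm that measures the comparator is | Price $\pi$ |
|---|---|
| known | $1$ |
| any norm invariant under permutations and sign changes (symmetric) | $\sqrt{\ln\ln d}$ |
| any unitarily invariant norm on $d\times d$ matrices | $\sqrt{\ln\ln d}$ |
| any norm invariant under sign changes (unconditional) | $\sqrt{\ln d}$ |
| any norm | $\sqrt d$ |

**A general oracle inequality.** Theorem 1 shows that every monotone, feature-dependent penalty that dominates random signs can be attained with high probability, losing only a universal constant. It needs no bounded features, stability of the penalty, or uniform convergence of the losses. For example, one tuning-free learner competes with ReLU networks of all depths, widths and norms (Corollary 1).

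**Scope.** Our results concern sample complexity. The predictor solves optimization problems that involve the test feature, and we do not claim that it is computationally efficient. Unlike [1], we assume that each loss is bounded below. The matching lower bound concerns almost-sure gradient bounds and uses vector-valued outputs. For general moment conditions we prove only the upper bound.

### Paper outline

Sections 2 and 3 give background and notation. Section 4 presents the method and its oracle inequality. Section 5 characterizes the price of adaptivity, and Section 6 states the lower bound behind the characterization. The appendices contain the full proofs.

## 2 Related Work

**Parameter-free methods.** Online algorithms adapt to the comparator's size in smooth Banach spaces [7], and to families of norms [8], with logarithmic overhead and given gradient bounds. For linear models, seeing the feature before predicting permits scale-invariant guarantees, again with logarithmic overhead [9, 10]. Lawrence et al. [3] obtain a constant price for unknown $D$ and use validation to combine three norms, given a good estimate of $L$. Kreisler et al. [1] dispense with that estimate. Zhao et al. [6] derive search ranges for grid search, with near-optimal rates up to an additive error.

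**Lower bounds.** The bounds in [2, 4, 5] treat particular scalar parameters. Closest to Theorem 2 is the work of Foster, Rakhlin and Sridharan [11], who study general adaptive regret bounds through offset sequential complexities. The statistical answer is different: an unknown $D$ has a logarithmic price online and in expectation [2], whereas (2) assigns it a constant price. Minimal penalties [12] give necessary conditions for penalized least squares, while our lower bound applies to all methods.

**Data-dependent penalties.** Rademacher penalization [13] selects among fixed classes with a union bound. Classes that depend on the sample are usually handled through smoothness or stability conditions [14, 15]. We use only monotonicity.

**Improper and transductive learning.** Qian, Rakhlin and Zhivotovskiy [16] remove boundedness assumptions for specific losses, in expectation, by letting the method depend on the test feature. We use the test feature in a similar way. Section 4.1 credits the other techniques we borrow.

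## 3 Notation

Throughout, $\delta\le e^{-2}$, $t=\ln(1/\delta)$, and $\|Y\|_{L_t}=(\mathbb E|Y|^t)^{1/t}$. The symbols $c,C,C_0,C_1,C_2$ denote positive universal constants. We set $0/0=0$ and $u/0=\infty$ for $u>0$.

Let $\mathcal X$ be a convex subset of a real vector space, with $0\in\mathcal X$. A sample $s$ has a feature $a=a(s)$ and a convex function $f(\cdot;s)$ on $\mathcal X$ that is bounded below. We subtract a constant so that $f(0;s)=0$.

The feature determines a known symmetric set $G(a)\ni0$ of linear functionals, which contains a subgradient of $f(\cdot;s)$ at every point of $\mathcal X$. We assume that $p_a(x):=\sup_{g\in G(a)}\langle g,x\rangle$ is finite. Then $p_a$ is a seminorm and

$$|f(x;s)-f(x';s)|\le p_a(x-x').$$

For samples $s_i$ we abbreviate $f_i=f(\cdot;s_i)$ and $p_i=p_{a_i}$.

A *predictor* is a map $q$ from features to $\mathcal X$. Its risk is $F(q)=\mathbb E f(q(a);s)$, and $F(x)$ denotes the risk of the constant predictor $x$. When $h$ is $1$-Lipschitz, this framework covers (1) in two ways.

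* **Convex objectives.** If $h(m(\cdot;a);s)$ is convex, let $x$ be the displacement from the initial weights. Take $G(a)$ to be the dual-norm ball whose radius is the Lipschitz constant of $m(\cdot;a)$. For a linear model $m(x;A)=Ax$ with the $\ell_\infty$ norm on outputs, we can instead take the convex hull of the rows of $\pm A$.
* **Convex losses and arbitrary models.** If $h(\cdot;s)$ is convex on $\mathbb R^k$, let $\mathcal X$ consist of all functions $x$ from features to $\mathbb R^k$, where $x(a)$ is the change from the initial model's output. Take $G(a)=\{x\mapsto\langle g,x(a)\rangle:\|g\|_*\le1\}$, so that $p_a(x)=\|x(a)\|$.

To avoid measurability questions, we take $\mathcal P$ to have countable support. No bound depends on the support, and the proofs apply to general $\mathcal P$ whenever the quantities and selections below are measurable.

## 4 A parameter-free method for every admissible penalty

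**Definition 1.** A *penalty* assigns a value $B(x,S)\in[0,\infty]$ to each $x\in\mathcal X$ and each multiset $S$ of at most $N$ features. It is *admissible* if:

1. $B(x,S)\le B(x,S')$ whenever $S\subseteq S'$;
2. for every $S=\{a_1,\dots,a_k\}$ and all $g_i\in G(a_i)$,

$$\|Z\|_{L_t}\le1,\qquad\text{where}\quad Z=\sup_{x\in\mathcal X}\frac{|\sum_i\epsilon_i\langle g_i,x\rangle|}{B(x,S)}.$$

When $S$ is a list of samples, $B(x,S)$ refers to their features.

**Theorem 1.** *Let $B$ be admissible. For every distribution $\mathcal P$, Algorithm 1 uses at most $N$ samples and returns a predictor $\hat q$ such that, with probability at least $1-\delta$,*

$$F(\hat q)\le\inf_x\Big\{F(x)+\frac CN\,\mathbb E_{S\sim\mathcal P^N}B(x,S)\Big\}.$$

*The infimum ranges over the points whose expected penalty is finite.*

Only the mean of the penalty appears, even though the guarantee holds with high probability.

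### 4.1 The prior work that we build on

Clipping toward a reference model comes from [1]. Choosing a radius by norm regularization, and selecting a candidate by an upper confidence bound, come from [3]. Averaging over subsamples is subbagging [17]; the covariance identity we use for its leave-one-out differences underlies the stability analysis in [18]. The passage from leave-one-out bounds to high probability, through a reverse and a forward martingale, is due to Aden-Ali et al. [19], with an agnostic version in [20]. To boost confidence we use the classical blowing-up property of product measures.

### 4.2 The algorithm

First convexify the penalty:

$$\|x\|_S=\inf\Big\{\sum_j|c_j|\,B(x_j,S):\ x=\sum_jc_jx_j\Big\},$$

where the sums are finite and use points of finite penalty. This function is convex and homogeneous in $x$, monotone in $S$, and at most $B(x,S)$. Whenever it is finite,

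$$\Big|\sum_i\epsilon_i\langle g_i,x\rangle\Big|\le Z\,\|x\|_S.\tag{3}$$

For a radius $R\ge0$, define

$$K(S,R)=\{x\in\mathcal X:\|x\|_S\le R\},\qquad M(S,R)=\inf_{x\in K(S,R)}\sum_{s\in S}f(x;s).$$

For $R>0$, the clipping level is always $\tau=R/t$, and $\mathrm{Clip}_a(x)=x\min\{1,\tau/p_a(x)\}$.

Given training samples $S$ and a test feature $a$, let $U$ be the multiset of all their features, including $a$. For each subsample $J$ of $S$, let $x_J$ minimize $\sum_{s\in J}f(\cdot;s)$ over $K(U,R)$ to additive accuracy $R$. The choice of $x_J$ may depend only on $R$ and the multisets $J$ and $U$. For even $n$, set

$$q_R(S;a)=\mathrm{Clip}_a\Big(2^{-|S|}\sum_{J\subseteq S}x_J\Big),\qquad Q_R(s_1,\dots,s_n)=\frac2n\sum_{k=n/2+1}^{n}q_R(s_1,\dots,s_{k-1};\,\cdot\,).$$

When a sample is cut into $r$ equal blocks, a *half* is the concatenation, in order, of any $r/2$ of them. The number $\lambda$ below is a universal constant, fixed in Appendix C.

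> **Algorithm 1: Learning with an admissible penalty**
>
> 1. Set $T=\lceil t\rceil$ and $z=80T$. If $N<320T$, return $0$. Otherwise let $n$ be the largest multiple of $40T$ with $8n\le N$.
> 2. Draw $4n$ samples in $16T$ blocks. For each half $S$, record the smallest minimizer $\hat R(S)$ of $\Phi_S(R):=M(S,R)+\lambda R$ over $R\ge0$.
> 3. Draw $2n$ new samples in $80T$ blocks. For each half $S'$ and each recorded radius $R>0$, form the candidate $Q=Q_R(S')$.
> 4. Draw $2n$ new samples. Give each candidate the score $\sum_i\big[f_i(Q(a_i))+2p_i(Q(a_i))^2/\tau\big]+5\tau z$, where $\tau=R/t$.
> 5. Add the predictor $0$ with score $0$. Return a candidate of lowest score.

### 4.3 Warm-up: a known radius

A single empirical minimizer can overfit in stochastic convex optimization [21], and here its feasible set also depends on the data. Averaging over subsamples handles both difficulties.

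**Lemma 1.** *Fix $R>0$ and $S=(s_1,\dots,s_k)$ with $k\le N$. Let $q_i=q_R(S\setminus s_i;a_i)$. For $u\in K(S,R)$, let $u_i=\mathrm{Clip}_{a_i}(u)$. Then*

$$\sum_i\big[f_i(q_i)-f_i(u_i)\big]\le CR,\qquad\frac1\tau\sum_i\big[p_i(q_i)^2+p_i(u_i)^2\big]\le CR.$$

To account for the later cost of validation, define the inflated risk

$$\bar F_R(Q)=F(Q)+\frac5\tau\,\mathbb E\,p_a(Q(a))^2.$$

**Proposition 1.** *Fix $R,z>0$ and an even $n$ with $2n\le N$. If $S=(s_1,\dots,s_{2n})$ is i.i.d., then with probability at least $1-5e^{-z}$,*

$$2n\,\bar F_R\big(Q_R(s_1,\dots,s_n)\big)\le M(S,R)+C_1(R+\tau z).$$

Both statements are proved in Appendix B.

### 4.4 Proof outline for Theorem 1

Fix a comparator $x$. Let $R_0$ be twice its expected penalty, and let $\mu=2nF(x)+O(R_0)$. Call a radius $R$ *good* if a fresh sample satisfies $\Phi_S(R)\le\mu$ with probability at least $e^{-16T}$.

Because $\Phi_S$ is convex, the inequality $\Phi_S(R_0)\le\mu$ extends to every radius between $R_0$ and $\hat R(S)$. Hence, on this event, $\hat R(S)$ is good unless it falls in one of two extreme tails of its own distribution. This replaces a union bound over infinitely many scales.

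At a good radius, Proposition 1 shows that *all* halves yield accurate candidates with probability $e^{-O(t)}$. Blowing up this event shows that *some* half does so with high probability. The term $\lambda R$ pays for the errors of training and validation, however large $R$ is. Appendix C gives the details.

### 4.5 A parameter-free guarantee for neural networks

**Corollary 1.** *Let $h(\cdot;s)$ be convex, $1$-Lipschitz and bounded below on $\mathbb R$. There is a method, given only $\delta$ and $N$ samples, with the following property. If $\mathbb E\|a\|_2^2<\infty$, then with probability at least $1-\delta$, every ReLU network $W=(W_1,\dots,W_k)$ without bias terms, of any depth $k$ and any widths, satisfies*

$$F(\hat q)\le F(W)+C\prod_{j=1}^k\|W_j\|_F\ \sqrt{\frac{(k+\ln(1/\delta))\,\mathbb E\|a\|_2^2}{N}}.$$

This is the rate that the complexity bound of [22] gives for bounded inputs when the depth and norms are fixed in advance. The proof is in Appendix E.

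## 5 The price of adaptivity of an arbitrary guarantee

Now let $\mathcal X=\mathbb R^d$, and let $G$ range over the nonempty compact convex symmetric subsets of $\mathbb R^d$. Write $\mathcal I(G)$ for the problems with $G(a)\subseteq G$ almost surely.

A *target* is a function $b(x,G)\in[0,\infty]$ that is nondecreasing in $G$ and satisfies $b(0,G)\le b(x,G)$. A method *attains* $b$ if, for every $G$, every problem in $\mathcal I(G)$ and every $x$,

$$\mathbb P\big[F(\hat q)\le F(x)+b(x,G)\big]\ge1-\delta.$$

Monotonicity loses no generality, because a method that attains $b$ also attains $\inf_{G'\supseteq G}b(x,G')$. Define $\mathsf{PoA}(b)$ as the infimum of the $\kappa>0$ for which some method attains $\kappa b$ with $N$ samples.

**Theorem 2.** *For all $d,N\ge1$, all $\delta\le e^{-2}$ and every target $b$,*

$$c\,\Lambda(b)\le\mathsf{PoA}(b)\le C\,\Lambda(b).$$

*The lower bound also holds for methods that are told $G$.*

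*Proof.* The lower bound is Proposition 2 below, applied to $\kappa b$. For the upper bound, take any finite $\Lambda'>\Lambda(b)$. Let $G_S$ be the closed convex hull of $\{0\}\cup\bigcup_{a\in S}G(a)$, and set $B(x,S)=N\Lambda'\,b(x,G_S)$. This penalty is monotone. Padding $g_1,\dots,g_k$ with zeros in (2) shows that it is admissible. On $\mathcal I(G)$ we have $B(x,S)\le N\Lambda'b(x,G)$ almost surely, so Theorem 1 gives the claim. ∎

To study unknown geometry, let $\|\cdot\|_\alpha$ be a norm with dual $\|\cdot\|_{\alpha*}$, and put

$$\rho_\alpha(S)=\sup_{g_i\in G(a_i)}\Big\|\,\big\|\textstyle\sum_i\epsilon_ig_i\big\|_{\alpha*}\Big\|_{L_t}.$$

Let $r_\alpha(G)$ be the value of $\rho_\alpha(S)/N$ when $|S|=N$ and every $G(a_i)$ equals $G$.

Apply Theorem 2 to the target $b(x,G')$ that equals $1$ if $\|x\|_\alpha\le D$ and $G'\subseteq G$, and is infinite otherwise. It shows that the optimal error for known $(\alpha,D,G)$ is of order $D\,r_\alpha(G)$. Matching optimal tuning over a family $\mathcal N$ of norms therefore means attaining a constant multiple of

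$$b_{\mathcal N}(x,G)=\inf_{\alpha\in\mathcal N}\|x\|_\alpha\,r_\alpha(G).$$

**Corollary 2.** *Let $d\ge20$, and let $\mathcal N$ and $\pi$ be any row of the table in Section 1.*

1. *There is one method that, for every $\mathcal P$, satisfies with probability at least $1-\delta$*
$$F(\hat q)\le\inf_{x,\ \alpha\in\mathcal N}\Big\{F(x)+C\pi\,\|x\|_\alpha\,\frac{\mathbb E\rho_\alpha(S)}N\Big\}.$$
*In particular, $\mathsf{PoA}(b_{\mathcal N})\le C\pi$.*
2. *If $N\ge\pi^2$, then $\mathsf{PoA}(b_{\mathcal N})\ge c\max\{1,\pi/\sqrt t\}$.*

Part 1 allows heavy tails. The proof is in Appendix E.

## 6 Lower bounds under the model–loss structure

**Proposition 2.** *Fix a target $b$ and a set $G$. Suppose a possibly randomized method attains $b(\cdot,G)$ on $\mathcal I(G)$. Then for all $g_1,\dots,g_N\in G$,*

$$\Bigg\|\sup_x\frac{\big|\frac1N\sum_i\epsilon_i\langle g_i,x\rangle\big|}{b(x,G)}\Bigg\|_{L_t}\le C.$$

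The hard instances use a fixed linear model $x\mapsto Ax$ and convex losses that are $1$-Lipschitz in $\ell_\infty$. The method may replace the model's output by any vector. The bound therefore covers all the output modifications permitted in the lower-bound framework of [1].

The construction adds a weak random linear signal to a known convex function $\phi$. Some comparator gains enough from the signal to pay for $\phi$. The posterior mean of the signal is much smaller, so the learner cannot do the same. Since $\phi$ is homogeneous, it reveals nothing about the scale of the successful comparator.

Appendix D gives the proof. It also shows that for homogeneous targets such as $b_{\mathcal N}$, the bound persists if the guarantee is required only at global minimizers of $F$, as in [2].

## Appendix A. Well-known results

We use symmetrization, the contraction principle, McDiarmid's inequality, and the following facts.

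**Fact 1** [23]. If $v_1\ge v_2\ge\dots\ge0$ and $t\ge2$, then

$$\sum_{i\le t}v_i+\sqrt t\,\Big(\sum_{i>t}v_i^2\Big)^{1/2}\le C\,\Big\|\sum_i\epsilon_iv_i\Big\|_{L_t}.$$

**Fact 2** ([24] and the Kahane–Khintchine inequalities). Let $Y=\sup_{v\in\mathcal V}|\sum_i\epsilon_iv_i|$ for a bounded set $\mathcal V\subset\mathbb R^k$. For $p\ge2$,

$$\|Y\|_{L_p}\le C\Big(\mathbb EY+\sup_{v\in\mathcal V}\Big\|\sum_i\epsilon_iv_i\Big\|_{L_p}\Big),\qquad\|Y\|_{L_p}\le C\sqrt p\,\mathbb EY.$$

Also, $\|\sum_i\epsilon_iv_i\|_{L_p}\le\sqrt p\,\|v\|_2$ and $\mathbb E|\sum_i\epsilon_iv_i|\ge\|v\|_2/\sqrt2$. Taking $p$ of order $\ln(eJ)$ shows that any $J$ such suprema satisfy $\mathbb E\max_j(Y_j/\mathbb EY_j)\le C\sqrt{\ln(eJ)}$.

**Fact 3** [25, Theorem 4]. The moment generating function of a sum sampled without replacement is at most that of the corresponding sum sampled with replacement.

**Fact 4.** If $Z_1,\dots,Z_J$ are independent averages of $N$ uniform signs, then $\mathbb E\max_j|Z_j|\ge c\sqrt{\min\{\ln(eJ),N\}/N}$.

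**Fact 5** (Ky Fan dominance). Let $u,v$ be nonnegative nonincreasing vectors. If every partial sum of $u$ is at most the corresponding partial sum of $v$, then $\Psi(u)\le\Psi(v)$ for every symmetric norm $\Psi$. Unitarily invariant norms are the symmetric norms of the singular values.

**Fact 6** (Bretagnolle–Huber). The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$.

## Appendix B. Proofs of lemmas

### B.1 The cost of clipping

For $u\ge0$, let $H(u)=\min\{u,\tau\}^2/(2\tau)+(u-\tau)_+$. This Huber function is convex and nondecreasing, and $H(u)\le\min\{u,u^2/(2\tau)\}$. By the definition of clipping,

$$|f(\mathrm{Clip}_a(x);s)-f(x;s)|\le(p_a(x)-\tau)_+\le H(p_a(x)),\qquad\frac{p_a(\mathrm{Clip}_a(x))^2}\tau\le2H(p_a(x)).\tag{4}$$

**Lemma 2.** *Let $|S|\le N$. Each $p_i(x)$ is at most $\|x\|_S$, and the largest $\lfloor t\rfloor$ of these values sum to at most $C\|x\|_S$. If $R>0$ and $\|x\|_S\le R$, then $\sum_iH(p_i(x))\le C_0R$.*

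*Proof.* In (3), let each $\langle g_i,x\rangle$ approach $p_i(x)$. Admissibility gives $\|\sum_i\epsilon_ip_i(x)\|_{L_t}\le\|x\|_S$. Jensen's inequality yields the first claim and Fact 1 the second. For the third, use $H(u)\le u$ on the largest $\lfloor t\rfloor$ values. By Fact 1, the squares of the remaining values sum to at most $CR^2/t=C\tau R$. On these, use $H(u)\le u^2/(2\tau)$. ∎

The function $M(S,\cdot)$ is convex, and Lemma 2 gives $|M(S,R)|\le|S|R$. It is therefore continuous on $[0,\infty)$. It is also bounded below, because the losses are. Hence $\hat R(S)$ exists.

### B.2 Proof of Lemma 1

Let $J$ be a uniformly random subset of $\{1,\dots,k\}$, and let $\epsilon_i=1$ if $i\in J$ and $\epsilon_i=-1$ otherwise. All $k$ leave-one-out predictions use the same multiset of features, and therefore the same points $x_J\in K(S,R)$. Define $x_J$ in the same way for the full set, and put

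$$x_i^-=\mathbb E[x_J\mid i\notin J],\qquad x_i^+=\mathbb E[x_J\mid i\in J].$$

Then $q_i=\mathrm{Clip}_{a_i}(x_i^-)$ and $x_i^+-x_i^-=2\,\mathbb E[\epsilon_ix_J]$.

By Jensen's inequality and the choice of $x_J$,

$$\sum_if_i(x_i^+)\le2\,\mathbb E\sum_{i\in J}f_i(x_J)\le2\,\mathbb E\sum_{i\in J}f_i(u)+2R=\sum_if_i(u)+2R.$$

Let $g_i\in G(a_i)$ be a subgradient of $f_i$ at $x_i^-$. It does not depend on $J$, so (3) gives

$$\sum_i\big[f_i(x_i^-)-f_i(x_i^+)\big]\le-2\,\mathbb E\sum_i\epsilon_i\langle g_i,x_J\rangle\le2R\,\mathbb EZ\le2R.$$

Finally, Jensen's inequality and Lemma 2 give

$$\sum_iH(p_i(x_i^-))\le2\,\mathbb E\sum_iH(p_i(x_J))\le2C_0R,\qquad\sum_iH(p_i(u))\le C_0R.$$

Both claims now follow from (4). ∎

### B.3 Martingale bounds

**Lemma 3.** *Let $(\ell_k,v_k)$ be a finite adapted sequence with $0\le v_k\le\tau$ and $\ell_k^2\le\tau v_k$. Write $\bar\ell_k,\bar v_k$ for the conditional means given the past. Each of the following pairs of inequalities holds with probability at least $1-2e^{-z}$:*

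$$\text{(a)}\quad\sum\bar v_k\le2\sum v_k+4\tau z,\qquad\sum\bar\ell_k\le\sum(\ell_k+2v_k)+5\tau z;$$

$$\text{(b)}\quad\sum v_k\le2\sum\bar v_k+\tau z,\qquad\sum\ell_k\le\sum(\bar\ell_k+\bar v_k)+\tau z.$$

*Proof.* Suppose $|X_k|\le\beta$. Since $e^u\le1+u+u^2$ for $u\le1$, the exponential of

$$\sum_k(X_k-\mathbb E_{k-1}X_k)/\beta-\sum_k\mathbb E_{k-1}X_k^2/\beta^2$$

has mean at most $1$. So with probability at least $1-e^{-z}$,

$$\sum_k(X_k-\mathbb E_{k-1}X_k)\le\frac1\beta\sum_k\mathbb E_{k-1}X_k^2+\beta z.$$

For (a), take $(X_k,\beta)=(-v_k,2\tau)$ and $(-\ell_k,\tau)$. For (b), take $(v_k,\tau)$ and $(\ell_k,\tau)$. ∎

### B.4 Proof of Proposition 1

All sums over $k$ range over $n/2<k\le n$, so $\sum_k1/k\le1$. Choose $u\in K(S,R)$, depending only on the multiset $S$, with $\sum_{i\le2n}f_i(u)\le M(S,R)+R$. Put $q_k=q_R(s_1,\dots,s_{k-1};a_k)$ and $u_i=\mathrm{Clip}_{a_i}(u)$, and define

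$$\ell_k=f_k(q_k),\quad v_k=p_k(q_k)^2/\tau,\qquad\ell_i'=f_i(u_i),\quad v_i'=p_i(u_i)^2/\tau.$$

*Reverse time.* Condition on the multiset $S$ and reveal $s_{2n},s_{2n-1},\dots$ in turn. Given the later samples, $s_k$ is uniform among the remaining $k$. Once it is revealed, $q_k$ is determined, because $q_R$ ignores the order of its training samples.

By monotonicity, $u\in K(\{s_1,\dots,s_k\},R)$. Lemma 1 therefore bounds the conditional means of $\ell_k-\ell_k'$ and $v_k+v_k'$ by $CR/k$. Apply Lemma 3(b) to the pairs $\big(\frac12(\ell_k-\ell_k'),\frac12(v_k+v_k')\big)$. With probability at least $1-2e^{-z}$,

$$\sum_k(\ell_k-\ell_k')\le CR+2\tau z,\qquad\sum_kv_k\le CR+2\tau z.\tag{5}$$

*The comparator.* The $n/2$ values $\ell_k'$ are drawn without replacement from $2n$ values. By Fact 3 and the exponential bound in the proof of Lemma 3, with probability at least $1-e^{-z}$,

$$\sum_k\ell_k'\le\frac14\sum_{i\le2n}(\ell_i'+v_i')+\tau z\le\frac14M(S,R)+CR+\tau z.\tag{6}$$

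The last step uses (4) and Lemma 2.

*Forward time.* Now remove the conditioning and reveal $s_1,s_2,\dots$ in order. In this filtration,

$$\bar\ell_k+5\bar v_k=\bar F_R\big(q_R(s_1,\dots,s_{k-1};\cdot)\big).$$

By Lemma 3(a) and the convexity of $\bar F_R$, with probability at least $1-2e^{-z}$,

$$\frac n2\,\bar F_R(Q_R)\le\sum_k(\bar\ell_k+5\bar v_k)\le\sum_k(\ell_k+12v_k)+25\tau z.$$

Substitute (5) and (6), and multiply by $4$. ∎

### B.5 From all halves to some half

**Lemma 4.** *Consider $r$ independent blocks and a property that depends only on the contents of a half. If all halves have the property with probability at least $\omega$, then some half has it with probability at least $1-e^{-r/4}/\omega$.*

*Proof.* Let $\Delta$ be the number of blocks that must be changed to reach a sample in which all halves have the property. If $\Delta\le r/2$, some half consists of unchanged blocks and so has the property. Changing one block changes $\Delta$ by at most $1$, so McDiarmid's exponential bound gives $\mathbb Ee^{\pm(\Delta-\mathbb E\Delta)}\le e^{r/8}$. Hence

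$$\omega\,e^{r/2}\,\mathbb P[\Delta\ge r/2]\le\mathbb Ee^{-\Delta}\;\mathbb Ee^{\Delta}\le e^{r/4}.\qquad∎$$

## Appendix C. Proof of Theorem 1

Fix $x$ with $\bar B:=\mathbb E_{S\sim\mathcal P^N}B(x,S)<\infty$. It suffices to prove that $F(\hat q)\le F(x)+C\bar B/N$ with probability at least $1-\delta$. These thresholds are deterministic, so right continuity of the distribution function of $F(\hat q)$ then gives their infimum.

If $N<320T$, Lemma 2 gives $\sum_{i\le N}p_i(x)\le CB(x,S)$. Thus $F(0)-F(x)\le\mathbb Ep_a(x)\le C\bar B/N$. From now on assume $N\ge320T$, so that $n\ge N/16$. Note that $\tau z\le120R$ at every radius. Set

$$\lambda=121C_1+960.$$

**Step 1: validation.** Besides $0$, there are at most $2^{96T}$ candidates. They are independent of the validation sample, and each satisfies $p_a(Q(a))\le\tau$. Apply both parts of Lemma 3 to each of them. Except with probability $4\cdot2^{96T}e^{-z}\le e^{-4T}$, they all satisfy

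$$2nF(Q)\le\mathrm{score}(Q)\le2n\bar F_R(Q)+8\tau z\le2n\bar F_R(Q)+960R.\tag{7}$$

In particular, $F(\hat q)\le0$ on this event. If $\bar B=0$, then $F(x)=0$ by Lemma 2 and we are done. Otherwise set $R_0=2\bar B$.

**Step 2: some half certifies the comparator.** In this step, $H$ and clipping use the level $\tau=R_0/t$. For $N$ independent samples, let $Y_i=H(p_i(x))$. By Markov's inequality, $B(x,S)\le R_0$ with probability at least $1/2$. Lemma 2 then gives $\mathbb P[\sum_iY_i\le C_0R_0]\ge1/2$, and also $\mathbb E\max_iY_i\le\bar B$. Take expectations in

$$\sum_iY_i\,\mathbf 1\Big\{\sum_{j<i}Y_j\le C_0R_0\Big\}\le C_0R_0+\max_iY_i.$$

By independence, we obtain $N\,\mathbb EH(p_a(x))\le(2C_0+1)R_0$.

Now consider the sample drawn in line 2 of the algorithm. Each half is an i.i.d. sample of size $2n$. By Lemma 3(b), (4) and a union bound, except with probability $2\cdot2^{16T}e^{-z}\le e^{-4T}$, every half $S$ satisfies

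$$\sum_{s\in S}f(\mathrm{Clip}_a(x);s)\le2nF(x)+CR_0.$$

By monotonicity, with probability at least $1/2$ all halves satisfy $B(x,S)\le R_0$. By Lemma 4, some half does so except with probability $2e^{-4T}$. For that half we have $x\in K(S,R_0)$, and undoing the clipping costs at most $C_0R_0$ by (4) and Lemma 2. So $M(S,R_0)\le2nF(x)+C_2R_0$, which means

$$\Phi_S(R_0)\le\mu:=2nF(x)+(C_2+\lambda)R_0.\tag{8}$$

**Step 3: some recorded radius is good.** Let $\omega=e^{-16T}$. For $S\sim\mathcal P^{2n}$, call $R\ge0$ good if $\mathbb P[\Phi_S(R)\le\mu]\ge\omega$. Define a measure on radii by

$$\nu(E)=\mathbb P\big[\Phi_S(R_0)\le\mu,\ \hat R(S)\in E\big].$$

If $\Phi_S(R_0)\le\mu$, then convexity gives $\Phi_S\le\mu$ on the whole interval between $R_0$ and $\hat R(S)$. So a radius $R\ge R_0$ that is not good has $\nu([R,\infty))<\omega$. The set of all $R$ with $\nu([R,\infty))<\omega$ is a ray, and its $\nu$-measure is at most $\omega$. The same argument, with $[0,R]$, applies to $R\le R_0$. Hence the radii that are not good have $\nu$-measure at most $2\omega$.

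Take a union bound over halves. Except with probability $2^{16T}\cdot2\omega\le2e^{-4T}$, every half that satisfies (8) records a good radius.

**Step 4: a good radius yields a low score.** Condition on the sample from line 2, and fix a good recorded radius $R$. If $R=0$, then $\mu\ge\Phi_S(0)=0$, and the predictor $0$ has score at most $\mu$.

Suppose $R>0$, and let $S$ be the sample from line 3. Apply Proposition 1 once for each half, placing that half first. This reordering changes neither the distribution of $S$ nor $M(S,R)$. Because $R$ is good, with probability at least $\omega-5\cdot2^{80T}e^{-z}\ge\omega/2$, all halves $S'$ satisfy

$$2n\bar F_R(Q_R(S'))\le\mu-\lambda R+121C_1R=\mu-960R.$$

This property depends only on $S'$. By Lemma 4, some half has it except with probability $2e^{-20T}/\omega=2e^{-4T}$. By (7), the corresponding candidate has score at most $\mu$.

**Conclusion.** The total failure probability is at most $8e^{-4T}\le\delta$. Outside the failure events, (7) gives $2nF(\hat q)\le\mathrm{score}(\hat q)\le\mu$. Therefore $F(\hat q)\le F(x)+C\bar B/N$. ∎

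## Appendix D. Proof of Proposition 2

Write $b(x)=b(x,G)$, and define

$$\|g\|_*=\sup_x\frac{|\langle g,x\rangle|}{b(x)},\qquad\sigma=\sup_{g\in G}\|g\|_*.$$

In both constructions the feature is constant, so the learner produces a single model output $\hat y$. We write risks as functions of the output.

**Step 1: a single direction.** We use the two-point instance of [2] to show that

$$\sigma\le8\sqrt{N/\min\{t,N\}}.\tag{9}$$

Let $\gamma_0=\frac14\sqrt{\min\{t,N\}/N}$. If (9) fails, there are $g\in G$ and $x$ such that $D:=\langle g,x\rangle>0$ and $b(0)\le b(x)<\gamma_0D/2$.

Take the model $y=\langle g,\cdot\rangle$. Under $P_\pm$, the loss is $|y-D|$ with probability $(1\pm\gamma_0)/2$, and $|y|$ otherwise. Comparison with $x$ forces $P_+[\hat y\le D/2]\le\delta$, and comparison with $0$ forces $P_-[\hat y\ge D/2]\le\delta$. The divergence between the laws of the $N$ samples is at most $3N\gamma_0^2\le3t/16$. Fact 6 gives $4e^{-t}\ge e^{-3t/16}$, which is false for $t\ge2$.

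**Step 2: all directions together.** By (9), $\|\cdot\|_*$ is a finite seminorm on the span of $G$, and $\sigma\le8\sqrt N$. Let

$$W=\max_{g_1,\dots,g_N\in G}\mathbb E\Big\|\frac1N\sum_i\epsilon_ig_i\Big\|_*,$$

and let $A$ be the matrix whose rows $g_i$ attain this maximum. We claim that $W\le1600$. Suppose not, and set $\gamma=1/200$ and $\eta=\gamma W/4>2$. Define

$$\phi(y)=\max\big\{\langle w,y\rangle:\ \|w\|_1\le1,\ \|A^\top w\|_*\le\eta\big\}.$$

This function is convex and $1$-Lipschitz in $\ell_\infty$. Since $\eta\le W\le\sigma$, the vectors $\pm(\eta/\sigma)e_i$ are feasible. Hence

$$\phi(y)\ge\frac\eta\sigma\|y\|_\infty,\qquad\phi(Ax)\le\eta\,b(x).\tag{10}$$

*The instance.* Draw $\theta$ uniformly from $\{\pm1\}^N$ and put $w_\theta=\gamma\theta/N$. A sample consists of a uniform index $I$ and a sign $\zeta$ with $\mathbb E[\zeta\mid I,\theta]=\gamma\theta_I$. Its loss is $\frac12(\phi(y)-\zeta y_I)$, so the risk is

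$$F_\theta(y)=\tfrac12\big(\phi(y)-\langle w_\theta,y\rangle\big).$$

We make these losses bounded below at the end of the step.

*The comparator gains.* The variable $\|A^\top w_\theta\|_*$ has mean $4\eta$. By bounded differences, its variance is at most $\gamma^2\sigma^2/N\le(32\eta/W)^2$. So it exceeds $2\eta$ with probability at least $0.98$.

By the symmetry $\theta\mapsto-\theta$, with probability at least $0.49$ there is a point $x_\theta$ with

$$0<b(x_\theta)<\infty,\qquad\langle w_\theta,Ax_\theta\rangle>2\eta\,b(x_\theta).$$

Here $b(x_\theta)>0$ because (9) forces $Ax=0$ whenever $b(x)=0$. For these $\theta$, (10) gives

$$F_\theta(Ax_\theta)+b(x_\theta)\le(1-\eta/2)\,b(x_\theta)<0.$$

The assumed guarantee therefore implies

$$\mathbb P[F_\theta(\hat y)<0]\ge0.49(1-\delta)>0.4.\tag{11}$$

*The learner does not gain.* Let $n_i=\sum_{j:I_j=i}\zeta_j$. Given the data, the $\theta_i$ are independent with means $\bar\theta_i=\tanh(n_i\operatorname{artanh}\gamma)$, and $|\bar\theta_i|\le\gamma|n_i|$. The law of $(n_i)_i$ is invariant under coordinatewise sign changes. The contraction principle, followed by symmetrization conditional on $\theta$, gives

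$$\mathbb E\Big\|\sum_i\bar\theta_ig_i\Big\|_*\le\gamma\,\mathbb E\Big\|\sum_j\zeta_jg_{I_j}\Big\|_*\le\gamma(\gamma NW+2NW)\le3\gamma NW.$$

Thus $\bar w=\gamma\bar\theta/N$ satisfies $\mathbb E\|A^\top\bar w\|_*\le12\gamma\eta$. By Markov's inequality, $\|A^\top\bar w\|_*\le\eta/2$ except with probability $0.12$. On this event, $2\bar w$ is feasible in the definition of $\phi$, so $\langle\bar w,\hat y\rangle\le\phi(\hat y)/2$.

Condition on the data and the learner's randomness. Then $\langle w_\theta,\hat y\rangle$ has mean $\langle\bar w,\hat y\rangle$. By (10), its standard deviation is at most

$$\frac{\gamma\|\hat y\|_\infty}{\sqrt N}\le\frac{32}W\,\phi(\hat y).$$

By Chebyshev's inequality, it exceeds its mean by more than $\phi(\hat y)/2$ with probability at most $(64/W)^2<0.01$. Hence $\mathbb P[F_\theta(\hat y)<0]<0.13$, contradicting (11).

*Bounding the losses below.* Replace each loss by its maximum with $-\max_\theta\|Ax_\theta\|_\infty$, where $\theta$ ranges over the finitely many vectors for which $x_\theta$ was chosen. This preserves convexity, the Lipschitz bound and the risk of every $x_\theta$. It can only increase the learner's risk. The resulting problems belong to $\mathcal I(G)$, and the contradiction stands.

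**Step 3: moments.** For any $g_1,\dots,g_N\in G$, let $Y=\|\frac1N\sum_i\epsilon_ig_i\|_*$. If $t\ge N$, then $Y\le\sigma\le8$. Otherwise, McDiarmid's inequality and (9) give $\|Y\|_{L_t}\le W+C\sigma\sqrt{t/N}\le1600+8C$. ∎

**Remark (global minimizers suffice).** Suppose $b(\beta x)=|\beta|\,b(x)$ for all scalars $\beta$, and require the guarantee only at global minimizers. Step 1 already uses only such comparators.

In Step 2, rescale so that $b(x_\theta)=1$, and let $\mathcal C$ be the convex hull of the points $\pm Ax_\theta$. Replace $\phi$ by the $\ell_\infty$ distance to $\mathcal C$. The losses are now bounded below. Moving $y$ to a nearest point of $\mathcal C$ does not increase $F_\theta$. So $F_\theta$ is minimized at a vertex, which corresponds to a comparator with $b=1$, and we may assume $\hat y\in\mathcal C$.

With probability at least $0.49$ we have $\min F_\theta\le-\eta$. The guarantee then gives $F_\theta(\hat y)\le1-\eta<-\eta/2$ with probability above $0.4$. On the other hand, $\hat y\in\mathcal C$ implies $\langle\bar w,\hat y\rangle\le\|A^\top\bar w\|_*$ and $\|\hat y\|_\infty\le\sigma$. The same Markov and Chebyshev bounds give $F_\theta(\hat y)\ge-\eta/2$ except with probability $0.13$, which is again a contradiction.

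## Appendix E. Proofs of the corollaries

### E.1 Proof of Corollary 1

Use the second formulation of Section 3, with the zero network as the reference. Fix features $a_i$ and scalars $|g_i|\le1$, and let $V=(\sum_i\|a_i\|_2^2)^{1/2}$. If $V=0$, all networks vanish on these features. Otherwise, let $Y_k$ be the supremum of $|\sum_i\epsilon_ig_i\,m(W;a_i)|/V$ over depth-$k$ networks with every $\|W_j\|_F\le1$.

When all $g_i=1$, Theorem 1 of [22] states that $\mathbb EY_k\le\sqrt{2k\ln2}+1\le3\sqrt k$, for any widths. The contraction principle extends this to $|g_i|\le1$. Since $|m(W;a)|\le\|a\|_2$, McDiarmid's inequality gives $\mathbb P[Y_k>3\sqrt k+u]\le e^{-u^2/2}$. Therefore, for $u\ge0$,

$$\mathbb P\big[\exists k:\ Y_k>5\sqrt k+u\big]\le\sum_{k\ge1}e^{-2k-u^2/2}\le e^{-u^2/2}.$$

It follows that $\|\sup_kY_k/\sqrt{k+t}\|_{L_t}\le C$.

Let $B(x,S)$ be the infimum of $CV\sqrt{k+t}\,\prod_j\|W_j\|_F$ over the networks that compute the function $x$, and $\infty$ if there are none. By homogeneity of the ReLU, $B$ is admissible. Apply Theorem 1, using $\mathbb EV\le(N\,\mathbb E\|a\|_2^2)^{1/2}$. ∎

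### E.2 Proof of Corollary 2

**Upper bounds.** Fix $g_1,\dots,g_k$, not all zero, and let

$$\xi=\sum_i\epsilon_ig_i,\qquad Y=\sup_{\alpha\in\mathcal N}\frac{\|\xi\|_{\alpha*}}{\big\|\,\|\xi\|_{\alpha*}\big\|_{L_t}}.$$

If $\|Y\|_{L_t}\le C\pi$ always holds, then $B(x,S)=C\pi\inf_\alpha\|x\|_\alpha\rho_\alpha(S)$ is admissible, and Theorem 1 gives part 1. The variable $Y$ is a supremum of scalar Rademacher sums, each with $L_t$ norm at most $1$. By Fact 2, it thus suffices to show that $\mathbb EY\le C\pi$. This is immediate for a single norm. Each of the other families is closed under duality.

*Symmetric and unitarily invariant norms.* Let $\xi^\downarrow$ list the absolute values of the coordinates, or the singular values, in decreasing order. Let $T_j(\xi)$ be the sum of its first $j$ entries, which is a norm. Put $X=\max_jT_j(\xi)/\mathbb ET_j(\xi)$. Write $\|\xi\|_{\alpha*}=\Psi(\xi^\downarrow)$ with $\Psi$ symmetric. By Fact 5 and Jensen's inequality,

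$$\|\xi\|_{\alpha*}\le X\,\Psi(\mathbb E\xi^\downarrow)\le X\,\mathbb E\|\xi\|_{\alpha*}.$$

So $Y\le X$. For $j\le j'\le2j$ we have $T_j\le T_{j'}\le2T_j$. Restricting the maximum in $X$ to powers of two therefore loses at most a factor of $2$. Fact 2 gives $\mathbb EX\le C\sqrt{\ln\ln d}$.

*Unconditional norms.* Put $X=\max_j|\xi_j|/\mathbb E|\xi_j|$. Coordinatewise monotonicity and Jensen's inequality give $\|\xi\|_{\alpha*}\le X\,\mathbb E\|\xi\|_{\alpha*}$. Fact 2 gives $\mathbb EX\le C\sqrt{\ln d}$.

*All norms.* Let $\Sigma=\mathbb E\xi\xi^\top$, with pseudoinverse $\Sigma^+$. If $\|x\|_\alpha\le1$, then

$$\langle\xi,x\rangle\le(\xi^\top\Sigma^+\xi)^{1/2}(x^\top\Sigma x)^{1/2}\le(\xi^\top\Sigma^+\xi)^{1/2}\,\big\|\,\|\xi\|_{\alpha*}\big\|_{L_t}.$$

Hence $\mathbb EY\le(\mathbb E\,\xi^\top\Sigma^+\xi)^{1/2}\le\sqrt d$.

**Lower bounds.** Now write $\xi=\frac1N\sum_{i\le N}\epsilon_ig_i$. By Theorem 2, it suffices to bound from below

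$$\Lambda(b_{\mathcal N})=\sup_G\sup_{g_i\in G}\Big\|\sup_{\alpha\in\mathcal N}\frac{\|\xi\|_{\alpha*}}{r_\alpha(G)}\Big\|_{L_t}.$$

Any single norm shows that this is at least $1$.

*Symmetric and unitarily invariant norms.* Let $J=\lfloor\log_4(3d/4)\rfloor$. Choose disjointly supported vectors $v_1,\dots,v_J$, where $v_l$ has $4^l$ entries equal to $2^{-l}$. In the matrix case, place them on the diagonal. Take $G=\{\sum_lc_lv_l:|c_l|\le1\}$, and let $\alpha_j$ be the norm dual to $T_{4^j}$.

For any $g_i\in G$ we have $\xi=\sum_lZ_lv_l$ with $\|Z_l\|_{L_t}\le\sqrt{t/N}$. Since $T_{4^j}(v_l)=2^{j-|j-l|}$ and the supports are disjoint,

$$r_{\alpha_j}(G)\le3\cdot2^j\sqrt{t/N},\qquad T_{4^j}(\xi)\ge2^j|Z_j|.$$

Draw the coefficients of the $g_i$ as independent uniform signs. The $Z_j$ are then independent averages of $N$ signs. By Fact 4, some realization of the coefficients has $\mathbb E_\epsilon\max_j|Z_j|\ge c\sqrt{(\ln\ln d)/N}$. Thus $\Lambda\ge c\sqrt{(\ln\ln d)/t}$.

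*Unconditional norms.* Take $G=[-1,1]^d$ and the dual norms $(\xi_j^2+\beta\|\xi\|_2^2)^{1/2}$ for $j\le d$. As $\beta\downarrow0$, they converge to $|\xi_j|$, and their rates $r_\alpha(G)$ have limit at most $\sqrt{t/N}$. Random sign vectors $g_i$ and Fact 4 give $\Lambda\ge c\sqrt{(\ln d)/t}$.

*All norms.* Let $G$ be the unit $\ell_1$ ball, and use the dual norms $(\langle\xi,\theta\rangle^2+\beta\|\xi\|_2^2)^{1/2}$ for $\theta\in\{\pm1\}^d$. As $\beta\downarrow0$, their rates again have limit at most $\sqrt{t/N}$, and their maximum over $\theta$ tends to $\|\xi\|_1$. Let the $g_i$ cycle through the standard basis. Each basis vector appears at least $N/(2d)$ times, so Fact 2 gives $\mathbb E\|\xi\|_1\ge\frac12\sqrt{d/N}$. Hence $\Lambda\ge\frac12\sqrt{d/t}$. ∎
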